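# Never Mind the Nuisance: Short Proofs of Identification for Linear Nuisance PV

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuisance proximal variables regression (NPV), due to Drazkowski (2026), identifies a linear causal effect when an observed variable, called a hinge, is both a collider and a mediator between two proxy blocks. We give shorter, self-contained proofs of its two identification theorems, for the same linear structural model with finite second moments and in all dimensions. The main theorem, for the outcome bridge, assumes an informative outcome proxy, a nuisance-span condition and a rank condition. We prove it by one chain of congruences, which yields existence and uniqueness together and needs no auxiliary coefficients. This streamlines the original argument but rests on the same linear algebra. For the treatment bridge we take a different route: the second-stage rank condition forces the nuisance span to be zero. Given also the second-stage span condition and the first-stage rank condition, both stages follow at once. The original first-stage span assumption is then redundant, and the identifying formula does not involve the hinge.

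**Keywords:** Proximal causal inference, Nuisance proximal variables, Unobserved confounding, Causal identification, Rank conditions

## 1. Introduction

Proximal variables regression (PV) corrects for a hidden confounder with the help of two proxies, one attached to the treatment and one to the outcome (Miao et al., 2018; Tchetgen Tchetgen et al., 2020). Drazkowski (2026), cited below as D26, showed that an observed *hinge* between the proxies can bias PV both when it is controlled for and when it is left out. The remedy, NPV, adds the hinge to the moment equations as a nuisance regressor. Its main identification theorem uses an outcome bridge (D26, Theorem 13), and a companion theorem uses a treatment bridge (D26, Theorem 19). Both proofs construct nuisance coefficients and later discard them. How much of that construction is needed?

We show that it can be omitted. For the outcome bridge, it suffices to compute modulo the nuisance from the first line. For the treatment bridge, the hypotheses leave no nuisance to remove. The original proofs are already elementary, so the gain consists of fewer steps and fewer objects, and Section 3.3 itemizes it. Appendix A credits the earlier ideas that we use.

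**Example** Let the confounders $U_1,U_2$ and all noises be independent standard normal variables, and set

$$
\begin{gathered}
W=U_1+\varepsilon_W,\qquad Z=(U_1+e_1,\;U_2+e_2,\;e_3)^\top,\qquad H=Z_2+W+\varepsilon_H,\\
X=U_1+U_2+Z_3+\varepsilon_X,\qquad Y=\beta X+H+U_1+U_2+\varepsilon_Y .
\end{gathered}
$$

The hinge $H$ is a collider on $Z_2\to H\leftarrow W$ and a mediator on $Z_2\to H\to Y$. The covariances of $Z$ with $W$ and with $H$ are $(1,0,0)^\top$ and $(1,2,0)^\top$, which span the plane of the first two coordinates. The covariances with $X$ and with $Y$ are $(1,1,1)^\top$ and $(\beta+2,\beta+3,\beta)^\top$. Modulo the plane, the latter is $\beta$ times the former. We have read off $\beta$ without finding a coefficient for $W$ or $H$.

**Contributions.** All results concern the linear model of Section 2.

1. **The main theorem by one chain of congruences.** We prove Theorem 13 of D26 under its original informativeness, span and rank assumptions. (Section 3.1)
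2. **The companion theorem by a dimension count.** We prove Theorem 19 of D26 from three of its five assumptions: the two rank conditions and the second-stage span condition. (Section 3.2)
3. **Two by-products.** Given informativeness, the outcome-side span and rank conditions are necessary for $\beta$ to be the unique solution of the NPV equation. On the treatment side, the first-stage span condition follows from treatment informativeness and the second-stage rank condition. (Section 3.3)

## 2. Proximal Variables Regression with a Hinge

This section fixes the model and notation. The complete proofs are in Appendix B and use no result from D26 or from any other paper.

**Setup** We observe an outcome $Y\in\mathbb R$, a treatment $X\in\mathbb R^{d_x}$, proxies $Z\in\mathbb R^{d_z}$ and $W\in\mathbb R^{d_w}$, a hinge $H\in\mathbb R^{d_h}$ and covariates $C$. The confounder $U$ is hidden. All variables are square-integrable and satisfy

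$$Y=\beta^\top X+\alpha_{YW}^\top W+\alpha_{YH}^\top H+\alpha_{YC}^\top C+\alpha_{YU}^\top U+\varepsilon_Y,\tag{1}$$

$$X=\alpha_{XZ}Z+\alpha_{XH}H+\alpha_{XC}C+\alpha_{XU}U+\varepsilon_X,\tag{2}$$

$$W=\alpha_{WH}H+\alpha_{WC}C+\alpha_{WU}U+\varepsilon_W,\tag{3}$$

$$Z=\alpha_{ZH}H+\alpha_{ZC}C+\alpha_{ZU}U+\varepsilon_Z.\tag{4}$$

The target is $\beta$. We impose no equation on $H$ and make no use of independence between the noises, so every hinge configuration of D26 is covered.

Write $N:=(W^\top,H^\top)^\top$ for the nuisance block and $\xi:=\alpha_{YU}^\top U+\varepsilon_Y$ for the unobserved part of (1). For random vectors $A$ and $B$, put

$$M_{AB}:=\mathbb E[\operatorname{cov}(A,B\mid C)]=\mathbb E\big[(A-\mathbb E[A\mid C])(B-\mathbb E[B\mid C])^\top\big].$$

This matrix is bilinear in $(A,B)$, satisfies $M_{BA}=M_{AB}^\top$, and vanishes if either argument is a function of $C$. We write $\operatorname{col}(M)$ for the column space of $M$ and $M^\dagger$ for its Moore–Penrose inverse.

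## 3. Identification by Nuisance PV

**Intuition** The NPV equation leaves the coefficient of $N$ free. It therefore cannot distinguish two variables whose covariances with $Z$ differ by an element of $\operatorname{col}(M_{ZN})$. Once we treat such variables as equal, $W$, $H$ and $C$ drop out of the structural equations, and what remains of (1) is $Y=\beta^\top X$.

The treatment bridge replaces $Z$ by a residual $V$ with exactly $d_x$ coordinates. Determining the $d_x$ entries of $\beta$ uses all of them, which leaves no room for a nuisance direction.

### 3.1. Outcome bridge (NPV-OB)

Say that $b\in\mathbb R^{d_x}$ *solves* the NPV-OB equation if

$$M_{ZY}=M_{ZX}\,b+M_{ZN}\,g\qquad\text{for some } g\in\mathbb R^{d_w+d_h}.\tag{5}$$

The following are Assumptions 2, 11 and 12 of D26.

**Assumption 1 (Informative outcome proxy)** *We have $\alpha_{YU}=\alpha_{WU}^\top\theta$ for some $\theta\in\mathbb R^{d_w}$.*

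**Assumption 2 (Nuisance span)** *For this $\theta$, $\;M_{Z,\,\varepsilon_Y-\theta^\top\varepsilon_W}\in\operatorname{col}(M_{ZN})$.*

**Assumption 3 (Rank)** *If $M_{ZX}v\in\operatorname{col}(M_{ZN})$, then $v=0$.*

**Theorem 4 (Identification via NPV-OB; D26, Theorem 13)** *In the model of Section 2, under Assumptions 1–3, a vector $b$ solves (5) if and only if $b=\beta$.*

The matrices in (5) involve only observed variables, so $\beta$ is identified. No rank condition is placed on $M_{ZN}$ itself, and $g$ need not be unique.

### 3.2. Treatment bridge (NPV-TB)

Fix a matrix $\Pi\in\mathbb R^{d_x\times d_z}$ and let $V:=X-\Pi Z$. The two stages of NPV-TB look for $P\in\mathbb R^{d_x\times d_z}$ and $b\in\mathbb R^{d_x}$ such that

$$M_{WX}=M_{WZ}P^\top+M_{WH}\,G\qquad\text{for some } G\in\mathbb R^{d_h\times d_x},\tag{6}$$

$$M_{VY}=M_{VX}\,b+M_{VN}\,g\qquad\text{for some } g\in\mathbb R^{d_w+d_h}.\tag{7}$$

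The following are Assumptions 15, 17 and 18 of D26.

**Assumption 5 (First-stage rank)** *If $M_{WZ}v\in\operatorname{col}(M_{WH})$, then $v=0$.*

**Assumption 6 (Second-stage span)** *$M_{V\xi}\in\operatorname{col}(M_{VN})$.*

**Assumption 7 (Second-stage rank)** *If $M_{VX}v\in\operatorname{col}(M_{VN})$, then $v=0$.*

**Theorem 8 (Identification via NPV-TB)** *In the model of Section 2, let $\Pi$ be any matrix for which Assumptions 5–7 hold. Then $M_{VN}=0$, the unique solution of (6) is $P=\Pi$, and the unique solution of (7) is $b=\beta$. Explicitly,*

$$\Pi^\top=M_{WZ}^\dagger M_{WX},\qquad \beta=M_{VX}^{-1}M_{VY}.\tag{8}$$

Theorem 19 of D26 makes two further assumptions. One is treatment informativeness, $\alpha_{XU}=\Psi\alpha_{ZU}$ for some $\Psi$ (D26, Assumption 7). The other is the first-stage span condition (D26, Assumption 14),

$$M_{W,\,\varepsilon_X-\Psi\varepsilon_Z}=M_{WH}\Lambda\qquad\text{for some }\Lambda.\tag{9}$$

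It then takes $\Pi=\alpha_{XZ}+\Psi$. That theorem is therefore a special case of Theorem 8.

### 3.3. Remarks

**What has become simpler?** The table compares the arguments, counting the derivations in Section 4 of D26 on which its proofs rely.

| | D26 | Here |
|---|---|---|
| OB: preparation | Rewrite (1), take moments, absorb the noise term | One chain of congruences |
| OB: auxiliary coefficients | $\vartheta,\alpha_{bH},\delta,\gamma,\lambda,\gamma^\star$ | None |
| OB: existence and uniqueness | Two arguments | One equivalence |
| TB: structural equations used | (1), (2), (4) | (1) |
| TB: assumptions used | Five | Three |
| TB: first stage | Separate proposition | Read off from $M_{VN}=0$ |

For the outcome bridge the saving is modest, since the uniqueness step of D26 is already short and we use the rank condition to the same effect. For the treatment bridge the argument itself changes.

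**Can the assumptions be weakened?** The proof of Theorem 4 also shows exactly when its conclusion holds.

**Corollary 9 (Exact conditions for NPV-OB)** *Under (1), $\beta$ is the unique solution of (5) if and only if $M_{Z\xi}\in\operatorname{col}(M_{ZN})$ and Assumption 3 holds. Under (3) and Assumption 1, the first of these two conditions is equivalent to Assumption 2.*

Sufficiency is essentially Proposition 28 of D26, and we add the converse. The converse concerns equation (5) only and does not exclude identification by other means. The example of Section 1 meets both conditions, with $M_{Z\xi}=(1,1,0)^\top$, although Assumption 1 fails there.

**Corollary 10 (A redundant assumption)** *Under (2) and (4), let $\alpha_{XU}=\Psi\alpha_{ZU}$ and $\Pi=\alpha_{XZ}+\Psi$. Then Assumption 7 implies (9).*

**The treatment bridge formula ignores the hinge.** Formula (8) does not contain $H$, and it coincides with the hinge-free formula of D26 (Theorem 10). Under the hypotheses of Theorem 8, the nuisance adjustment thus changes nothing in the population. If $M_{VH}\ne0$, Assumption 7 fails and the theorem does not apply.

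This also matters for estimation. Step 7 of Algorithm 2 in D26 projects $\mathbb R^{d_x}$ onto the orthogonal complement of $\operatorname{col}(\hat M_{VN})$. Whenever sampling error makes $\hat M_{VN}$ nonzero, that projector has rank below $d_x$, and the projected sample equation cannot determine $\beta$. The sample version of (8) involves no such projection.

## 4. Discussion

Both NPV theorems can be proved without computing a nuisance coefficient. The proofs also expose a difference between them. The outcome bridge can tolerate a nonzero nuisance span because $Z$ may have more coordinates than $X$, whereas the residual $V$ never does. A treatment bridge that tolerates such a span would need more than $d_x$ second-stage moments, and finding natural ones is a question for further work. We have taken the span conditions as given throughout, so in an application they still have to be justified.

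## Appendix A. Related work

The model, the assumptions and the two identification theorems are due to D26, which is the closest work. So is the substitution of the outcome proxy for the confounder, which reappears as the middle step of (10) below. We know of no other proof of these two theorems, and no earlier statement that Assumption 7 forces $M_{VN}=0$.

**Nuisance instrumental variables.** NPV adapts the nuisance IV method of Thams et al. (2024). Their Theorem 2 applies conditional IV to the treatment and nuisance regressors stacked together. It requires a graphical exogeneity condition and full rank for the whole stack. Theorem 4 requires neither, so it is not a special case of their result.

**Estimability in linear models.** Eliminating a nuisance block by working modulo its span is a classical idea, and we claim no novelty for it. It underlies partialling out (Frisch and Waugh, 1933) and the theory of estimable functions (Alalouf and Styan, 1979; Seely and Birkes, 1980), where Assumption 3 is the usual condition for a subvector to be estimable. D26 also uses the corresponding projector. Our change is to apply the idea to the random variables before any moment equation is derived.

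**Projected instruments.** Tien (2023) restores the exogeneity of instruments by controlling for the part of them that predicts a proxy. Chen and Cui (2026) allow violations of instrument validity that lie in a prescribed Hilbert subspace. Hounyo (2026) studies what remains identified in panel IV after a nuisance projection. These papers share the geometry used here but treat different models.

## Appendix B. Proofs

### B.1. Outcome bridge

**Proof of Theorem 4.** For square-integrable scalar random variables, write $S\equiv T$ when $M_{Z,\,S-T}\in\operatorname{col}(M_{ZN})$. Since $S\mapsto M_{ZS}$ is linear, this is congruence modulo a vector subspace. Every linear function of $W$, $H$ and $C$ is $\equiv0$, and $b$ solves (5) exactly when $Y\equiv b^\top X$. Now

$$Y-\beta^\top X\;\equiv\;\theta^\top\alpha_{WU}U+\varepsilon_Y\;\equiv\;\varepsilon_Y-\theta^\top\varepsilon_W\;\equiv\;0.\tag{10}$$

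The first step is (1) with Assumption 1, the second is (3), and the third is Assumption 2. Hence

$$Y\equiv b^\top X\iff(\beta-b)^\top X\equiv0\iff b=\beta,$$

where the last step is Assumption 3 with $v=\beta-b$. ∎

### B.2. Treatment bridge

**Proof of Theorem 8.** By Assumption 7 the square matrix $M_{VX}$ is injective, hence invertible. Each column of $M_{VN}$ can therefore be written as $M_{VX}v$, and Assumption 7 gives $v=0$. Thus $M_{VN}=0$.

Assumption 6 now says that $M_{V\xi}=0$, so (1) gives $M_{VY}=M_{VX}\beta$. Equation (7) becomes $M_{VX}\beta=M_{VX}b$, whose only solution is $b=\beta=M_{VX}^{-1}M_{VY}$.

Since $W$ is part of $N$, we also have $M_{WV}=0$, that is, $M_{WX}=M_{WZ}\Pi^\top$. Equation (6) becomes $M_{WZ}(\Pi-P)^\top=M_{WH}G$. This holds for $P=\Pi$ with $G=0$, and by Assumption 5, applied to each column, for no other $P$. Assumption 5 also makes $M_{WZ}$ injective, so $\Pi^\top=M_{WZ}^\dagger M_{WX}$. ∎

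### B.3. Proofs for Section 3.3

These two arguments are not needed for the theorems.

**Proof of Corollary 9.** Use the congruence of Appendix B.1. By (1), $Y-\beta^\top X\equiv\xi$, so $\beta$ solves (5) if and only if $\xi\equiv0$. In that case the set of solutions is $\beta+\{v: v^\top X\equiv0\}$, which equals $\{\beta\}$ if and only if Assumption 3 holds. Under (3) and Assumption 1, the middle step of (10) gives $\xi\equiv\varepsilon_Y-\theta^\top\varepsilon_W$. Thus $\xi\equiv0$ is equivalent to Assumption 2. ∎

**Proof of Corollary 10.** Put $\kappa:=\alpha_{XH}-\Psi\alpha_{ZH}$. By (2) and (4), the terms in $U$ cancel in $V=X-\alpha_{XZ}Z-\Psi Z$, leaving

$$V=\kappa H+(\alpha_{XC}-\Psi\alpha_{ZC})C+\varepsilon_X-\Psi\varepsilon_Z .$$

The first paragraph of Appendix B.2 uses only Assumption 7 and gives $M_{WV}=0$. Therefore $M_{W,\,\varepsilon_X-\Psi\varepsilon_Z}=-M_{WH}\kappa^\top$, which is (9) with $\Lambda=-\kappa^\top$. ∎
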